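\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumitem}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\begin{frontmatter}

\title{On the Collapse of Limit Sets under Continuous Immersions of Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{rso} proved that continuous immersions into systems with closed basins collapse limit sets, assuming path connectedness, precompactness, and countably many limit sets. We allow uncountably many limit sets, provided trajectories link them into countably many classes. For systems with a compact global attractor, the minimal sets still collapse if the space is only invariantly connected and the target merely has no heteroclinic trajectory. Both conditions are sharp. We also show that a gradient-like system on a compact connected space with several periodic orbits has a one-to-one continuous immersion into a Hilbert space operator with $\|A^k\|=O(a_k)$, $a_k$ nondecreasing, exactly when $a_k/\log k\to\infty$.
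\end{abstract}

\end{frontmatter}

\section{Introduction}

A nonlinear system becomes easier to analyze once its trajectories are represented as those of a simpler system, ideally a linear one as in \cite{koopman}. Multiple limit sets stand in the way of doing this with a continuous one-to-one map. \cite{los23,los25} showed in continuous time, and \cite{rso} in discrete time, that continuous immersions collapse the limit sets. Besides precompactness, they assume that the state space is path connected, that the limit sets are countable in number, and that the target has closed basins, as finite dimensional linear systems do. \cite{boger} give a short proof of a related obstruction for convergent trajectories, and \cite{shah} avoid the obstruction by partitioning the state space. For flows on compact spaces or on basins of compact attractors, \cite{ka} characterize embeddability into finite dimensional linear systems.

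We strengthen the theorems of \cite{rso} in three steps. First, we count classes of points linked by trajectories instead of limit sets. This short modification of their argument contains both of their theorems and admits chaotic systems. Second, for systems with a compact global attractor, we find the exact requirements on the space and on the target. The minimal sets collapse when the space is invariantly connected and no precompact trajectory of the target accumulates on two minimal sets. In this setting, countability is needed only near the image of one minimal set. Third, we apply this to linear targets on Hilbert space. For gradient-like systems on compact connected spaces, the obstruction persists when $\|A^k\|=O(\log k)$ and disappears at every rate $a_k$ with $a_k/\log k\to\infty$. For comparison, the stability argument of \cite{los25} requires bounded powers, while \cite{feldman} embeds every system on a compact metric space into an operator whose powers grow exponentially.

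The earlier proofs partition the state space into closed sets and apply a theorem of \cite{sierpinski}. Without closed basins there is no such partition. Our main tool is a dynamical version of that theorem (Proposition~\ref{prop:connect}), in which the closed sets need only cover the minimal sets and the conclusion is a connecting trajectory. Connections between finitely many isolated invariant sets are classical \citep{conley,bw}, and \cite{teixeira} classifies the behavior of flows near a compact invariant set. Here the sets may be infinite in number and need not be isolated.

\emph{Notations:} We write $\cl E$ for the closure of $E$, $d$ for distances, and $\mb{Z}^+=\{0,1,\dots\}$. Finite sets count as countable.

\section{Preliminaries}

\subsection{Discrete-time Dynamical Systems}

Let $f$ and $g$ be continuous self-maps of nonempty metric spaces $\mc{X}$ and $\mc{Z}$. We consider the system
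\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k),\qquad x_k\in\mc{X},
\end{equation}
and the \emph{target}
\begin{equation}\label{eq:target}
z_{k+1}=g(z_k),\qquad z_k\in\mc{Z}.
\end{equation}
An \emph{immersion} is a map $F:\mc{X}\to\mc{Z}$ with $F\circ f=g\circ F$.

A \emph{trajectory} is a solution indexed by $\mb{Z}^+$ (a \emph{forward} trajectory) or by $\mb{Z}$ (a \emph{complete} one). Its closure is the closure of its set of values, and it is \emph{precompact} if this closure is compact. Its subsequential limits as $k\to\infty$ form its $\omega$-limit set, written $\omega(x_0)$. For a complete trajectory, those as $k\to-\infty$ form its $\alpha$-limit set, written $\alpha(x_0)$ if $f$ is invertible. All of these sets are closed and forward invariant. A \emph{limit set} is a nonempty set of either kind. A continuous immersion maps the $\omega$- and $\alpha$-limit sets of a trajectory into those of the image trajectory, and onto them if the trajectory is precompact.

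A \emph{minimal set} is a nonempty compact forward invariant set with no proper subset of the same kind. We use the following standard facts freely. Each nonempty compact forward invariant set contains a minimal set. A minimal set $M$ satisfies $f(M)=M$, equals $\omega(x)$ for all $x\in M$, and lies in every closed forward invariant set that it meets. Its image under a continuous immersion is minimal.

\subsection{Definitions}

For nonempty $\Omega\subseteq\mc{Z}$, put $D^+(\Omega)=\{z\mid\omega(z)=\Omega\}$ and, if $g$ is invertible, $D^-(\Omega)=\{z\mid\alpha(z)=\Omega\}$. The target has \emph{closed basins} if every $D^+(\Omega)$ is closed. Linear systems on $\mb{R}^n$ have this property \citep{rso}.

\begin{defn}[Heteroclinic trajectory]
A trajectory is \emph{heteroclinic} if it is precompact and its closure contains two distinct minimal sets.
\end{defn}

\begin{lem}\label{lma:closed}
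If (\ref{eq:target}) has closed basins, then the only minimal set in the closure of a precompact trajectory is its $\omega$-limit set. In particular, no trajectory is heteroclinic.
\end{lem}
\begin{pf}
Let $\Omega$ be that $\omega$-limit set. The closed set $D^+(\Omega)$ contains the closure of the trajectory. If $M$ is a minimal set in this closure and $z\in M$, then $M=\omega(z)=\Omega$. \hfill\qed
\end{pf}

\begin{defn}[Cluster]
The \emph{clusters} of (\ref{eq:sys}) are the classes of the smallest equivalence relation on $\mc{X}$ under which any two points in the closure of one trajectory are equivalent.
\end{defn}

The next two notions follow \cite{lasalle} and \cite{hale}.

\begin{defn}[Invariantly connected]
The space $\mc{X}$ is \emph{invariantly connected} if it is not the union of two disjoint nonempty closed forward invariant sets.
\end{defn}

Every connected space is invariantly connected.

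\begin{defn}[Dissipative]
The system (\ref{eq:sys}) is \emph{dissipative} if there is a nonempty compact set $K=f(K)$, the \emph{global attractor}, such that each point of $\mc{X}$ has a neighborhood $U$ with $\sup_{y\in U}d(f^k(y),K)\to0$.
\end{defn}

\begin{lem}\label{lma:criterion}
If $\mc{X}$ is locally compact and one compact set meets $\omega(x)$ for every $x$, then (\ref{eq:sys}) is dissipative. In particular, this holds if $\mc{X}$ is compact.
\end{lem}
\begin{pf}
Let $N$ be a compact neighborhood of that set. Each point has a neighborhood that is mapped into $N$ by some $f^k$ with $k\ge1$. By compactness, all points of $N$ return to $N$ within a common time $T$. Hence $N'=\bigcup_{k=0}^Tf^k(N)$ is compact and forward invariant, and $K=\bigcap_kf^k(N')$ has the required properties. \hfill\qed
\end{pf}

\begin{lem}\label{lma:diss}
Let (\ref{eq:sys}) be dissipative.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
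\item Forward trajectories are precompact, so every nonempty closed forward invariant set contains a minimal set.
\item The attractor $K$ contains every minimal set and every complete trajectory with nonempty $\alpha$-limit set.
\item If $\mc{X}$ is invariantly connected, then so is $K$.
\end{enumerate}
\end{lem}
\begin{pf}
Part (i) and the first half of (ii) follow from $d(f^k(x),K)\to0$. Suppose $x_{-k_j}\to p$ with $k_j\to\infty$. Since $K$ attracts a neighborhood of $p$ and $x_m=f^{m+k_j}(x_{-k_j})$, we get $x_m\in K$ for every $m$.

For (iii), let $K=K_1\cup K_2$ with $K_1,K_2$ disjoint, nonempty, closed and forward invariant. Take disjoint open sets $W_i\supseteq K_i$ and put $V_i=W_i\cap f^{-1}(W_i)$. Then $K_i\subseteq V_i$ and
\begin{equation}\label{eq:nojump}
f(V_1)\cap V_2=f(V_2)\cap V_1=\emptyset.
\end{equation}
Let $E_i$ be the set of points whose forward trajectory eventually stays in $V_i$. Given $x$, choose a neighborhood $U$ and a time $n$ with $f^k(U)\subseteq V_1\cup V_2$ for $k\ge n$. If $f^n(x)\in V_i$, then $U\cap f^{-n}(V_i)\subseteq E_i$ by (\ref{eq:nojump}). So $E_1,E_2$ partition $\mc{X}$ into nonempty open, hence closed, forward invariant sets, a contradiction. \hfill\qed
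\end{pf}

\section{Main theorems}

We use the following two conditions.
\begin{enumerate}[leftmargin=*,label=(C\arabic*)]
\item\label{c1} The system (\ref{eq:sys}) is dissipative and $\mc{X}$ is invariantly connected.
\item\label{c2} The target (\ref{eq:target}) has no heteroclinic trajectory.
\end{enumerate}

\begin{thm}\label{thm:collapse}
Suppose that (\ref{eq:sys}) has countably many clusters, and let $F$ be a continuous immersion of (\ref{eq:sys}) in (\ref{eq:target}).
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Under \ref{c1} and \ref{c2}, $F$ maps all minimal sets onto one set $M_*$, and $M_*\subseteq F(S)$ for every limit set $S$. If the target has closed basins, then $F(\omega(x))=M_*$ for all $x$.
\item Let $\mc{X}$ be path connected, let $f$ and $g$ be homeomorphisms, let $g$ and $g^{-1}$ have closed basins, and let $\omega(x)\cup\alpha(x)\neq\emptyset$ for all $x$. Then $\cl F(S)$ is the same set for all limit sets $S$.
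\item Let $\mc{X}$ be path connected, let $g$ have closed basins, and let $\omega(x)\ne\emptyset$ for all $x$. Then $\cl F(\omega(x))$ is the same set for all $x$.
\end{enumerate}
\end{thm}

\begin{rem}
Parts (b) and (c) contain the two theorems of \cite{rso}. Each limit set lies in one cluster, and under their precompactness condition each cluster contains a limit set. Countably many limit sets therefore give countably many clusters. Precompactness also provides a compact limit set $S_{\max}$, and then $F(S_{\max})=\cl F(S)\supseteq F(S)$ for every $S$. Their condition (T4) makes all limit sets compact, so that the closures can be dropped. In (c) the same reasoning applies to the $\omega$-limit sets, because each cluster contains $\omega(x)$ for each of its points $x$.
\end{rem}

\begin{rem}\label{rem:sharp}
Condition \ref{c2} describes exactly the targets for which (a) holds. Indeed, the closure of a heteroclinic trajectory of the target is a compact invariantly connected system with one cluster, and its inclusion into $\mc{Z}$ keeps two minimal sets apart. Invariant connectedness is necessary as well. If a dissipative system splits into two nonempty closed forward invariant sets, then the indicator of one of them is a continuous immersion in $z_{k+1}=z_k$ that separates two minimal sets. Example~\ref{ex:shear} shows that dissipativity cannot be dropped.
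\end{rem}

Part (a) comes from the next theorem, which places no countability assumption on the system.

\begin{thm}\label{thm:dichotomy}
Assume \ref{c1} and \ref{c2}. Let $F$ be a continuous immersion, and let $\mc{M}_F$ be the family of images of the minimal sets of (\ref{eq:sys}).
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If countably many pairwise disjoint closed forward invariant subsets of $\mc{Z}$ cover all members of $\mc{M}_F$, then one of them contains all members.
\item Either $\mc{M}_F$ has exactly one member, or every open subset of $\mc{Z}$ that meets one member meets uncountably many.
\end{enumerate}
\end{thm}

Thus information near a single minimal set can rule out one-to-one immersions, however complicated the other limit sets are.

\begin{cor}
Assume \ref{c1}. Suppose that (\ref{eq:sys}) has more than one minimal set, and that one of them has a neighborhood meeting only countably many minimal sets. Then there is no one-to-one continuous immersion into a target satisfying \ref{c2}, and in particular none into a target with closed basins.
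\end{cor}
\begin{pf}
Theorem~\ref{thm:dichotomy}(b), applied to the identity map, shows that (\ref{eq:sys}) has a heteroclinic trajectory. Its image under a one-to-one continuous immersion is heteroclinic. \hfill\qed
\end{pf}

We next turn to infinite dimensional targets. Given a positive nondecreasing sequence $(a_k)_{k\ge1}$, a \emph{linear system of growth $(a_k)$} is $z_{k+1}=Az_k$, where $A$ is a bounded operator on a Hilbert space and $\|A^k\|=O(a_k)$. Continuity refers to the norm topology.

A \emph{periodic class} is the closure of the union of a nonempty family of periodic orbits, any two of which are, in some order, the $\alpha$- and $\omega$-limit sets of a precompact complete trajectory. A single periodic orbit or equilibrium is an example. We call (\ref{eq:sys}) \emph{gradient-like} if $\mc{X}$ is compact and there are $p\ge1$ and a continuous $V:\mc{X}\to\mb{R}$ such that $f^p$ has finitely many fixed points, $V$ takes distinct values at them, and $V(f^p(x))<V(x)$ at all other points.

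\begin{thm}\label{thm:hilbert}
Let $(a_k)$ be positive and nondecreasing.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Let $\liminf a_k/\log k<\infty$. Assume \ref{c1}, and suppose that every limit set lies in one of countably many periodic classes. Then each continuous immersion in a linear system of growth $(a_k)$ maps all limit sets onto one periodic orbit.
\item Let $a_k/\log k\to\infty$. Then every gradient-like system has a one-to-one continuous immersion in a linear system of growth $(a_k)$ on a separable Hilbert space.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:threshold}
Let (\ref{eq:sys}) be gradient-like with more than one periodic orbit, and let $\mc{X}$ be invariantly connected. A one-to-one continuous immersion in a linear system of growth $(a_k)$ exists if and only if $a_k/\log k\to\infty$.
\end{cor}
\begin{pf}
Along a trajectory, $V(x_{pk})$ is monotone and so has a limit in each available time direction. At any subsequential limit $y$ of $x_{pk}$ in that direction, both $V(y)$ and $V(f^p(y))$ equal this limit. Hence $y$ is the unique fixed point of $f^p$ with that value of $V$. Every limit set is therefore one of the finitely many periodic orbits, and Theorem~\ref{thm:hilbert} applies. \hfill\qed
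\end{pf}

\subsection{Proof of Theorem \ref{thm:dichotomy}}

We first consider a homeomorphism $h$ of a compact metric space $Y$. Here orbits are two-sided, and \emph{invariant} means $h(E)=E$. An \emph{$h$-continuum} is a nonempty compact invariant set that is not the union of two disjoint nonempty compact invariant sets. Every orbit closure is an $h$-continuum. The first lemma adapts two standard facts about continua \citep{nadler}, the second of which is known as boundary bumping.

\begin{lem}\label{lma:continua}
(i) Hausdorff limits of $h$-continua, and intersections of nested families of $h$-continua, are $h$-continua.

(ii) Let $C$ be an $h$-continuum, let $E\subsetneq C$ be compact and invariant, and let $y\in E$. Then some $h$-continuum in $E$ contains $y$ and meets the boundary $\partial_CE$ of $E$ relative to $C$.
\end{lem}
\begin{pf}
Disjoint compact invariant sets $Q_1,Q_2$ have disjoint open neighborhoods $V_1,V_2$ that satisfy (\ref{eq:nojump}) with $h$ in place of $f$. If $W\subseteq V_1\cup V_2$ is compact and invariant, then so are $W\cap V_1$ and $W\cap V_2$.

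(i) The limit or intersection is nonempty, compact and invariant. If it split as $Q_1\cup Q_2$, then one of the given $h$-continua would lie in $V_1\cup V_2$ and meet both sets, and so it would split too.

(ii) Let $\mc{G}$ be the family of compact invariant subsets of $E$ that contain $y$ and are open in $E$, and let $Q=\bigcap\mc{G}$. As $\mc{G}$ is closed under finite intersections, every neighborhood of $Q$ contains a member of $\mc{G}$. Suppose that $Q$ splits as $Q_1\cup Q_2$ with $y\in Q_1$, and take $W\in\mc{G}$ inside $V_1\cup V_2$. Then $W\cap V_1$ belongs to $\mc{G}$ and misses $Q_2$, which is impossible. So $Q$ is an $h$-continuum. If $Q$ missed $\partial_CE$, some $W\in\mc{G}$ would lie in the interior of $E$ relative to $C$. Then $W$ would be open in $C$, and $W$ and $C\setminus W$ would split $C$. \hfill\qed
\end{pf}

The key step passes to a smaller $h$-continuum that avoids a given set and still reaches beyond a second one.

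\begin{lem}\label{lma:key}
Let $P,Q\subseteq Y$ be compact invariant sets such that no orbit closure meets both. Every $h$-continuum $C$ that meets both contains an $h$-continuum $C'$ that misses $P$, meets $Q$, and contains a minimal set disjoint from $Q$.
\end{lem}
\begin{pf}
By Zorn's lemma and Lemma~\ref{lma:continua}(i), we may assume that no smaller $h$-continuum in $C$ meets both $P$ and $Q$.

We claim that, for some $\varepsilon>0$, no orbit in $C$ comes within $\varepsilon$ of both $P$ and $Q$. Otherwise there are orbits $O_n\subseteq C$ whose distances to $P$ and to $Q$ tend to zero. After passing to a subsequence, $\cl O_n$ converges in the Hausdorff metric. The limit is an $h$-continuum in $C$ that meets $P$ and $Q$, so it equals $C$. Hence any two nonempty open subsets of $C$ are both met by $O_n$ for large $n$. It follows that $\bigcup_{k\in\mb{Z}}h^k(U)$ is open and dense in $C$ for every nonempty open $U\subseteq C$. Let $U$ run through a countable base. By Baire's theorem, some orbit is dense in $C$. Its closure meets $P$ and $Q$, a contradiction.

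Let $U_P$ and $U_Q$ be the unions of the orbits in $C$ whose distance to $P$, respectively to $Q$, is less than $\varepsilon$. These sets are nonempty, invariant, open in $C$, and disjoint. Apply Lemma~\ref{lma:continua}(ii) to $E=C\setminus U_P$ and a point of $Q\cap C$. This gives an $h$-continuum $C'$ that misses $P$ and meets both $Q$ and $\partial_CE$. The nonempty compact invariant set $C'\cap\partial_CE$ contains a minimal set. That minimal set misses $Q$, because $Q\cap C\subseteq U_Q$ and $U_Q$ lies in the interior of $E$ relative to $C$. \hfill\qed
\end{pf}

With this lemma we can follow the nested construction in the classical proof of Sierpi\'nski's theorem.

\begin{prop}\label{prop:connect}
Assume \ref{c1}. Let $X_1,X_2,\dots$ be pairwise disjoint closed forward invariant subsets of $\mc{X}$, at least two of them nonempty, such that every minimal set lies in one of them. Then the closure of some precompact complete trajectory meets two of them.
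\end{prop}
\begin{pf}
Let $Y\subseteq K^{\mb{Z}}$ be the compact metrizable space of complete trajectories in the attractor $K$. Let $h$ be the left shift, and put $\pi(y)=y_0$. Then $\pi\circ h=f\circ\pi$, and $\pi(Y)=K$ because $f(K)=K$.

The space $Y$ is an $h$-continuum. Indeed, suppose it splits as $Y_1\cup Y_2$. The compact forward invariant sets $\pi(Y_1)$ and $\pi(Y_2)$ cover $K$, so they intersect by Lemma~\ref{lma:diss}(iii). Thus some $y\in Y_1$ and $y'\in Y_2$ agree at all times $k\ge0$. Then $d(h^k(y),h^k(y'))\to0$, although $Y_1$ and $Y_2$ are a positive distance apart.

Put $P_i=\{y\in Y\mid y_k\in X_i\text{ for all }k\}$. These sets are compact, invariant and disjoint. If $X_i\ne\emptyset$, then by Lemma~\ref{lma:diss} it contains a minimal set inside $K$, and so $P_i\neq\emptyset$. Each minimal set of $h$ is invariant and projects onto a minimal set of $f$, so it lies in some $P_i$. It suffices to find an orbit of $h$ whose closure meets two of the $P_i$, since $\pi$ maps it to the required trajectory.

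Suppose there is none. We construct $h$-continua $Y=C_0\supseteq C_1\supseteq\cdots$, each meeting at least two of the $P_i$, with $C_n\cap P_n=\emptyset$ for $n\ge1$. If $C_{n-1}$ misses $P_n$, put $C_n=C_{n-1}$. Otherwise $C_{n-1}$ meets $P_n$ and some $P_m$ with $m\ne n$, and we obtain $C_n$ from Lemma~\ref{lma:key} with $P=P_n$ and $Q=P_m$. It misses $P_n$ and meets $P_m$. It also contains a minimal set outside $P_m$, and hence meets a second $P_i$.

The set $\bigcap_nC_n$ is nonempty, compact and invariant. It therefore contains a minimal set, which lies in no $P_n$. This is a contradiction. \hfill\qed
\end{pf}

\begin{pf*}{Proof of Theorem \ref{thm:dichotomy}.}
(a) Call the given sets $Z_i$. The sets $F^{-1}(Z_i)$ are closed, forward invariant and disjoint, and each minimal set lies in one of them. Suppose two of them are nonempty. By Proposition~\ref{prop:connect}, the image of some precompact trajectory has a closure that meets two of the $Z_i$. Both intersections are compact and forward invariant, so both contain minimal sets. This contradicts \ref{c2}.

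(b) Suppose that the members of $\mc{M}_F$ meeting an open set $U$ form a nonempty countable family $M_1,M_2,\dots$. The set
\[
Z_0=\{z\mid g^k(z)\notin U\text{ for all }k\ge0\}
\]
is closed and forward invariant, and it contains all other members. It contains no $M_i$, and hence meets none. By (a), one of the disjoint sets $Z_0,M_1,M_2,\dots$ contains every member. So $\mc{M}_F=\{M_1\}$. \hfill\qed
\end{pf*}

\subsection{Proof of Theorem \ref{thm:collapse}}

\begin{pf*}{Proof of part (a).}
By Lemma~\ref{lma:diss}(i) and \ref{c2}, the closure of the forward trajectory of $F(x)$ contains exactly one minimal set, which we call $m(x)$. Again by \ref{c2}, $m$ is constant on the closure of each precompact trajectory. By Lemma~\ref{lma:diss}, any other trajectory is complete and has empty $\alpha$-limit set. Its closure is then the increasing union of the closures of its forward tails, so $m$ is constant there too.

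Thus $m$ is constant on clusters and takes countably many values. Since $m(x)=F(M)$ for $x$ in a minimal set $M$, the family $\mc{M}_F$ is countable. By Theorem~\ref{thm:dichotomy}, it has a single member $M_*$. Each limit set $S$ contains a minimal set, so $M_*\subseteq F(S)$. If the target has closed basins, Lemma~\ref{lma:closed} gives $F(\omega(x))=\omega(F(x))=M_*$. \hfill\qed
\end{pf*}

The other two parts refine the argument of \cite{los25} and \cite{rso}. They use the theorem of \cite{sierpinski} that a countable partition of $[0,1]$ into closed sets has only one nonempty member.

\begin{pf*}{Proof of parts (b) and (c).}
Let $\Omega$ be a nonempty $\omega$-limit set of $g$. As $D^+(\Omega)$ is closed, it contains $\Omega$. By definition of $D^+(\Omega)$, each of its nonempty closed forward invariant subsets contains $\Omega$. Applied to $\cl F(\omega(x))\subseteq\omega(F(x))$, this gives
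\begin{equation}\label{eq:closure}
\cl F(\omega(x))=\omega(F(x))\quad\text{if }\omega(x)\neq\emptyset.
\end{equation}
In case (b), the same statements hold in reversed time.

For nonempty $\Omega\subseteq\mc{Z}$, let $D(\Omega)=D^+(\Omega)\cup D^-(\Omega)$ in case (b), and $D(\Omega)=D^+(\Omega)$ in case (c). Each $D(\Omega)$ is closed and contains every trajectory that meets it. These sets are pairwise disjoint. To see this in case (b), let $z\in D^+(\Omega)\cap D^-(\Gamma)$. Then $\Gamma$ is a nonempty closed forward invariant subset of $D^+(\Omega)$, so $\Omega\subseteq\Gamma$. Reversing time gives $\Gamma\subseteq\Omega$.

The closed sets $F^{-1}(D(\Omega))$ therefore partition $\mc{X}$, and the closure of each trajectory lies in one of them. Each is thus a union of clusters, so only countably many are nonempty. By Sierpi\'nski's theorem, no path meets two of them. Hence $F(\mc{X})\subseteq D(\Omega_*)$ for a single $\Omega_*$. By (\ref{eq:closure}) and its time reversal, all the closures in the statement equal $\Omega_*$. \hfill\qed
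\end{pf*}

\subsection{Proof of Theorem \ref{thm:hilbert}}

The lower bound comes from the truncated discrete Hilbert transform. It is bounded in mean square, but has logarithmic size at a jump.

\begin{lem}\label{lma:log}
Suppose a linear system of growth $(a_k)$ has a precompact complete trajectory whose $\alpha$- and $\omega$-limit sets are distinct periodic orbits. Then $a_k/\log k\to\infty$.
\end{lem}
\begin{pf}
Let $(z_k)$ be the trajectory, $p$ a common period of the two orbits, and $B=A^p$. As $k\to\pm\infty$, the point $z_{pk}$ approaches a finite set of fixed points of $B$, so $z_{p(k+1)}-z_{pk}\to0$. Hence $z_{pk}$ converges to fixed points $e_\pm$ of $B$. They differ, because the two orbits are disjoint. The sequence $v_k=z_{pk}-e_-$ satisfies $v_{k+1}=Bv_k$, and $\delta_N=\sup_{k\le-N}\|v_k\|$ tends to zero. For $N\ge2$, put
\[
w_m=\sum_{j=1}^N\frac{v_{m+j}-v_{m-j}}{j}.
\]
Then $w_{m+1}=Bw_m$, and $w_0/\log N\to e_+-e_-\neq0$ as $N\to\infty$.

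For $-3N\le m<-2N$, the vector $w_m$ does not change if we set $v_k=0$ outside $-4N\le k<-N$. The map $v\mapsto w$ is a convolution whose Fourier multiplier has modulus $2|\sum_{j=1}^N\sin(j\theta)/j|$. This is bounded by an absolute constant $c$. Parseval's identity for sequences in a Hilbert space gives
\[
\sum_{m=-3N}^{-2N-1}\|w_m\|^2\le 3Nc^2\delta_N^2.
\]
So one of these $N$ vectors has norm at most $\sqrt3\,c\,\delta_N$. Since $w_0=B^{|m|}w_m$,
\[
\|w_0\|\le\sqrt3\,c\,\delta_N\max_{1\le k\le3N}\|B^k\|=O(\delta_Na_{3pN}).
\]
Thus $a_{3pN}/\log N\to\infty$, and the claim follows because $(a_k)$ is nondecreasing. \hfill\qed
\end{pf}

\begin{pf*}{Proof of part (a).}
By Lemma~\ref{lma:log}, $F$ maps all the orbits that define a periodic class onto one periodic orbit. By continuity, it maps the whole class onto that orbit. Let $O_1,O_2,\dots$ be the distinct orbits obtained from the given classes. Every limit set is mapped onto one of them, since its image is nonempty and forward invariant.

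Suppose there are at least two. Apply Proposition~\ref{prop:connect} to the sets $F^{-1}(O_i)$. The image of the resulting trajectory has a closure that meets two of the $O_i$. Its $\alpha$- and $\omega$-limit sets are among the $O_i$, so by Lemma~\ref{lma:log} they are the same orbit $O$. Its closure is then the union of $O$ and the trajectory, and the only periodic orbit meeting this set is $O$. This is a contradiction. \hfill\qed
\end{pf*}

For the upper bound we use a weighted discrete version of the Sobolev space $H^{1/2}$. The choice is suggested by the familiar fact that a step function fails to belong to $H^{1/2}$ only through a logarithmic divergence. For $m\in\mb{Z}^+$, let $s^m$ be the sequence with $s^m_i=0$ for $0\le i<m$ and $s^m_i=1$ for $i\ge m$.

\begin{lem}\label{lma:space}
Let $a_k/\log k\to\infty$. There is a separable Hilbert space $H$ of real sequences $(u_i)_{i\ge0}$, with continuous coordinates, such that $s^m\in H$ for all $m$, $\|s^m\|\to0$, and the shift $(Su)_i=u_{i+1}$ is bounded with $\|S^k\|=O(a_k)$.
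\end{lem}
\begin{pf}
For $k\ge1$, put $\ell_k=1+\log_2k$ and
\[
\beta_k=\inf_{j\ge k}\frac{a_j^2}{\ell_j^2},\quad
b_k=\min_{1\le j\le k}\frac{k\beta_j}{j\beta_1},\quad r_k=b_k\ell_k.
\]
The sequence $(\beta_k)$ is positive, nondecreasing and unbounded, and hence so is $(b_k)$. Moreover $b_1=1$, $b_{2k}\le2b_k$, and $b_k\ell_k^2\le a_k^2/\beta_1$. So $(r_k)$ is nondecreasing, $r_k\ge1$, and $r_{2k}\le4r_k$. Together these give
\begin{equation}\label{eq:submult}
r_{j+k}\le4r_jr_k.
\end{equation}

Let $H$ consist of the sequences for which $\|u\|^2=u_0^2+Q(u)$ is finite, where
\[
Q(u)=\sum_{0\le i<j}\frac{(u_j-u_i)^2}{r_j\,(j-i)^2}.
\]
The coordinates are continuous, and $H$ is complete by Fatou's lemma. It is separable, being isometric to a subspace of $\ell^2$. We have $\|s^0\|=1$ and, for $m\ge1$,
\[
\|s^m\|^2\le\frac1{r_m}\sum_{l=1}^m\sum_{t\ge l}\frac1{t^2}
\le\frac{2\ell_m}{r_m}=\frac2{b_m}\to0.
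\]

To bound $u_k-u_0$, divide $\{0,\dots,k\}$ into consecutive intervals $I_0,\dots,I_n$ such that $I_0=\{0\}$, $I_n=\{k\}$, $n\le2\ell_k$, and adjacent lengths differ by a factor of at most $8$. For $k\le2$, use single points. For $k\ge3$, choose $q\ge1$ with $3\cdot2^q\le k+3<6\cdot2^q$ and use the lengths
\[
1,2,\dots,2^{q-1},\ k+3-2^{q+1},\ 2^{q-1},\dots,2,1.
\]
Write $\bar u_I$ for the mean of $u$ on $I$. For adjacent intervals $I$ and $J$, Jensen's inequality gives
\[
(\bar u_J-\bar u_I)^2\le\frac{(|I|+|J|)^2}{|I||J|}
\sum_{i\in I,\,j\in J}\frac{(u_j-u_i)^2}{(j-i)^2},
\]
and the factor in front is less than $11$. Summing over adjacent pairs and using the Cauchy--Schwarz inequality, we get
\[
(u_k-u_0)^2\le22\,\ell_kr_kQ(u).
\]
Also $Q(S^ku)\le4r_kQ(u)$ by (\ref{eq:submult}). Therefore
\[
\|S^ku\|^2\le2u_0^2+(44\ell_k+4)r_kQ(u)\le48\,\ell_kr_k\|u\|^2.
\]
Since $\ell_kr_k\le a_k^2/\beta_1$, the lemma follows. \hfill\qed
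\end{pf}

\begin{pf*}{Proof of part (b).}
First let $p=1$. Call a continuous $\varphi:\mc{X}\to\mb{R}$ \emph{admissible} if the increments $\Delta_m(x)=\varphi(f^m(x))-\varphi(f^{m-1}(x))$ satisfy $\sup_x\sum_{m\ge1}|\Delta_m(x)|<\infty$. For such a function, the series
\[
F_\varphi(x)=\varphi(x)s^0+\sum_{m\ge1}\Delta_m(x)s^m
\]
converges in $H$ uniformly in $x$, because $\|s^m\|\to0$. So $F_\varphi$ is continuous. Its $i$-th coordinate is $\varphi(f^i(x))$, and hence $F_\varphi\circ f=SF_\varphi$.

The function $V$ is admissible, since it is bounded and monotone along trajectories. For $t\in\mb{R}$, each trajectory visits the open set $U_t=\{x\mid V(f(x))<t<V(x)\}$ at most once. So every continuous function that vanishes outside $U_t$ is admissible. Fix a countable base of $\mc{X}$. Let $\varphi_1,\varphi_2,\dots$ list $V$ and the functions $d(\cdot,\mc{X}\setminus U)$, where $U$ runs through the base elements contained in some $U_t$. These functions separate points, because $V$ separates the fixed points and every other point lies in some $U_t$.

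Choose $\varepsilon_n>0$ with $\varepsilon_n\sup_x\|F_{\varphi_n}(x)\|\le2^{-n}$. Then $F=(\varepsilon_nF_{\varphi_n})_n$ is a continuous one-to-one map into the Hilbert direct sum of copies of $H$. It is an immersion for $A=\bigoplus_nS$, and $\|A^k\|=\|S^k\|=O(a_k)$.

For general $p$, let $G$ and $B$ be the immersion and the operator just constructed for $f^p$. Put
\begin{align*}
F&=(G,\,G\circ f,\dots,G\circ f^{p-1}),\\
A(z_0,\dots,z_{p-1})&=(z_1,\dots,z_{p-1},Bz_0).
\end{align*}
Then $F$ is continuous and one-to-one, and $F\circ f=AF$. Since $A^p=B\oplus\dots\oplus B$ and $(a_k)$ is nondecreasing, $\|A^k\|=O(a_k)$. \hfill\qed
\end{pf*}

\section{Examples}

\begin{exmp}
Let $R$ be a rotation of $\mb{R}^2$, and consider
\[
x_{k+1}=\frac{2Rx_k}{1+\|x_k\|}.
\]
\cite{rso} treat irrational rotations. They point out that their theorems do not cover rational ones, which have uncountably many limit sets. For any $R$ and any unit vector $u$, the point $u/2$ lies on a complete trajectory coming from the origin, and all positive multiples of $u$ have the same $\omega$-limit set. So there is only one cluster. The system is dissipative by Lemma~\ref{lma:criterion}, and the unit circle is a union of minimal sets. By Theorem~\ref{thm:collapse}(a), every continuous immersion $F$ in a target satisfying \ref{c2} maps the entire unit circle to $F(0)$.
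\end{exmp}

\begin{exmp}
Let $f$ be an Axiom A diffeomorphism of a compact connected manifold. Every limit set lies in one of finitely many basic sets, and each basic set has a dense orbit \citep{robinson}. So there are finitely many clusters and Theorem~\ref{thm:collapse} applies, although a single horseshoe already carries uncountably many limit sets. The periodic orbits of a basic set are dense in it, and any two are joined by a trajectory. Each basic set is thus a periodic class, and Theorem~\ref{thm:hilbert}(a) applies too.
\end{exmp}

\begin{exmp}
Let $f$ be a rational map of the Riemann sphere of degree at least two. Its Julia set $J$ contains a dense forward orbit. Outside a completely invariant set of at most two points, the iterated preimages of each point accumulate on $J$ \citep{milnor}. By choosing successive preimages, we place each such point on a complete trajectory whose closure meets $J$. There are therefore at most three clusters, and Theorem~\ref{thm:collapse}(a) applies to every such map.
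\end{exmp}

\begin{exmp}\label{ex:shear}
Let $\mc{Z}$ be the one-point compactification of the half-plane $\{(u,v)\mid v\ge0\}$, with $g(u,v)=(u+v,v)$ and $g(\infty)=\infty$. Points with $v=0$ are fixed, and points with $v>0$ tend to $\infty$ in both time directions. Hence \ref{c2} holds, while $D^+(\{\infty\})$ is not closed. So \ref{c2} is strictly weaker than having closed basins.

Now restrict $g$ to $\mc{X}=\{v>0\}\cup\{(0,0),\infty\}$. This space is path connected, all trajectories are precompact, and there are just two limit sets. The inclusion into $\mc{Z}$ keeps them apart. Thus precompactness cannot replace dissipativity in Theorem~\ref{thm:collapse}(a).
\end{exmp}

\begin{exmp}
The system
\[
x_{k+1}=\frac{3x_k-1}{3-x_k},\qquad x_k\in[-1,1],
\]
is shown by \cite{rso} to have two equilibria and no one-to-one continuous immersion in a finite dimensional linear system. It is gradient-like with $V(x)=x$. By Corollary~\ref{cor:threshold}, such an immersion into a Hilbert space exists with $\|A^k\|=O(\log k\,\log\log k)$, but not with $\|A^k\|=O(\log k)$.
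\end{exmp}

\section{Conclusion}

Continuous immersions collapse limit sets under considerably weaker assumptions than were previously used. It is enough to count clusters instead of limit sets. For dissipative systems with countably many clusters, invariant connectedness of the space and the absence of heteroclinic trajectories in the target are the sharp conditions for collapsing the minimal sets. For gradient-like systems on invariantly connected spaces, passing to a Hilbert space removes the obstruction exactly when the powers of the operator may grow faster than logarithmically. We have not determined the corresponding rate for limit sets that lie in no periodic class, such as invariant tori with irrational rotation.

\end{document}
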